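\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Subquadratic Convergence Time of Finite-State Quantized Consensus\\
over Time-Varying Networks of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every range of initial values and every $\varepsilon>0$, we construct a randomized finite-state protocol for quantized consensus, driven by Poisson clocks with Metropolis rates, whose expected convergence time is $O(n^{4/3+\varepsilon})$ on every sequence of connected $n$-node graphs of bounded degree that is fixed in advance. The same bound holds whenever the total rate across every cut is bounded below by a constant. The nodes are anonymous, know nothing about $n$, and have a number of states independent of $n$. Their estimates need not preserve the sum at first, but they reach the exact consensus set and remain in it with probability one.
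\end{abstract}

\section{Introduction}
Averaging is a basic step in many algorithms for estimation, load balancing and coordination over networks. In its quantized form, introduced by Kashyap, Ba\c{s}ar and Srikant \cite{KBS}, the nodes start with integers from a bounded range. They must end with integers that have the same sum and differ by at most one. The appeal of this formulation is that it can be solved by nodes whose memory does not grow with the network. It is therefore natural to ask how fast such nodes can solve it, especially when the links keep changing.

Polynomial bounds for time-varying networks were obtained in \cite{ZM} and improved in \cite{EB}. Ba\c{s}ar, Etesami and Olshevsky \cite{BEO} then activated the edges at Metropolis rates and proved a bound of $O(n^2\log^2 n)$ for every sequence of connected graphs. Later, $O(n^2)$ bounds for the hitting and meeting times of Metropolis walks on such sequences were given in \cite{SS}. This approach cannot go below $n^2$. If the ends of a path hold $0$ and $2$ and all other nodes hold $1$, the dynamics must wait for two random walks to meet.

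Faster protocols are known under other assumptions. With memory growing in $n$, linear time is possible on fixed graphs \cite{O} and on dynamic ones \cite{DV}. With bounded memory, exact majority can be computed quickly on the complete graph \cite{KU}, and in time $O(n\log n)$ on a fixed tree of bounded degree \cite{RSV}. The first of these relies on uniform mixing and the second on an orientation of the tree, and neither is available when the graph changes arbitrarily. We know of no earlier bound $O(n^{2-\delta})$ for finite-state nodes on time-varying networks, even when every graph in the sequence is a path.

In this paper we give a finite-state protocol, using the same edge clocks as \cite{BEO}, with expected convergence time $O(n^{4/3+\varepsilon})$ on connected time-varying networks of bounded degree. More generally, it suffices that every cut have total rate at least a constant. As in \cite{BEO}, the graph sequence does not react to the execution. Unlike the bound in \cite{BEO}, ours does not cover graphs with very slow cuts, such as stars. Also, our estimates may have the wrong sum before they converge, and the number of states is a large function of $\varepsilon$ and the range.

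The exponent has a simple origin. In time $T$, random walks can pair off all but about $n/\sqrt T$ members of any set of tokens. The rest can be removed one at a time by flooding, at a cost of about $n$ each. The two costs balance at $T=n^{4/3}$. The difficulty is that a finite automaton cannot count out the duration of a flood, and does not know that duration in any case. Our main step is to let the network keep time. We show that random walks with a bounded capacity per node thin out at nearly the same polynomial rate on all the networks considered. Coincidences between such walks then provide rare signals at predictable rates. The signals are far too frequent at first, so everything built on them is designed to recover from an arbitrary state.

Several ingredients have precedents. Walks that interact above an occupancy threshold were studied on lattices in \cite{St}, and decaying species drive the clocks of \cite{KU} on the complete graph. Epidemic phase clocks and arithmetic on token counts appear in \cite{AAE}, and our reset mechanism resembles the forest-fire model \cite{DS}. Coalescing walks followed by flooding were used on fixed networks in \cite{SA}. Selection by coin tossing with a global OR is standard; see \cite{GN}.

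Section~\ref{sec:model} sets up the model. Section~\ref{sec:signals} constructs the rare signals, and Section~\ref{sec:rounds} turns them into network-wide rounds. Section~\ref{sec:main} completes the protocol and proves the main theorem. Section~\ref{sec:conclusion} lists open problems.

\medskip\noindent\textbf{Notation}:
For an array $a$ indexed by the nodes, $\Sigma a$ is the sum of its entries. We write $|U|$ for the size of a set and $|I|$ for the length of an interval. The constants $c,C>0$ and those in $O(\cdot)$ may depend on the parameters $K,\varepsilon,\alpha$ below, but not on $n$ or the graph sequence. A probability is \emph{negligible} if it decays faster than every power of $n$. Unless stated otherwise, $n$ is sufficiently large.

\section{Problem Formulation}\label{sec:model}
Let $\mathcal G(t)=(V,\mathcal E(t))$, $t\ge0$, be connected undirected graphs on $n\ge2$ nodes, fixed in advance and changing only at integer times. Each edge $\{u,v\}\in\mathcal E(t)$ is activated by an independent Poisson process of rate
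\[
\lambda_{uv}(t)=1/\max\{d_u(t),d_v(t)\},
\]
where $d_u(t)$ is the degree of $u$. We set $\lambda_{uv}(t)=0$ for other pairs. Node $u$ starts with $x_u(0)\in\{0,\dots,K\}$, where $K\ge1$, and the consensus set is
\[
\C=\{x\in\mathbb Z^V:\ \Sigma x=\Sigma x(0),\ \max_u x_u-\min_u x_u\le1\}.
\]

\begin{definition}
A \emph{finite-state protocol} consists of a finite set of states, an initial state for each input value, an estimate in $\{0,\dots,K\}$ for each state, and a randomized rule mapping pairs of states to pairs of states. None of these depends on $n$ or the graphs. When an edge is activated, the rule is applied to its endpoints in a uniformly random order. If $x(t)$ is the array of estimates, the \emph{convergence time} is
\[
\tau=\inf\{t:\ x(s)\in\C\text{ for all }s\ge t\}.
\]
\end{definition}

For the dynamics of \cite{KBS,BEO}, $\tau$ is the hitting time of $\C$. In general it differs from the stabilization time studied in \cite{RSV}, after which a change of output must be impossible.

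\begin{definition}
The graph sequence is \emph{$\alpha$-connected} if $\sum_{u\in S,\,v\notin S}\lambda_{uv}(t)\ge\alpha$ for every $t$ and every nonempty proper subset $S$ of $V$.
\end{definition}

Connected graphs of maximum degree at most $\Delta$ satisfy this with $\alpha=1/\Delta$. Graphs that are $d$-regular and $d$-edge-connected satisfy it with $\alpha=1$, for any $d$. We assume $\alpha$-connectivity for a fixed $\alpha>0$ unless stated otherwise.

\subsection{Channels and random walks}
At each activation, our protocol draws one of a fixed number $H$ of \emph{channels} uniformly at random. Each channel therefore has its own independent Poisson process of \emph{rings} $u\to v$, of rate $\mu_{uv}(t)=\lambda_{uv}(t)/(2H)$. These rates are symmetric. They add up to at most $1$ at each node, and to at least $\kappa=\alpha/(2H)$ across each cut.

Let $p_{s,t}(u,v)$ be the transition probabilities of the walk with rates $\mu$. By symmetry, $p_{s,t}$ is doubly stochastic. The next estimate follows from Nash's method; see \cite{SZ} for related bounds on dynamic graphs.

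\begin{lemma}\label{lem:heat}
For all $u,v$ and $s<t$, we have $|p_{s,t}(u,v)-1/n|\le C/\sqrt{t-s}$.
\end{lemma}
\begin{proof}
Let $f=p_{s,t}(u,\cdot)-1/n$ and $h=\|f\|_\infty$. Then $\Sigma f=0$ and $\|f\|_1\le2$. Changing the sign of $f$ if needed, assume $\max f=h$. The set $S=\{f>h/2\}$ has at most $4/h$ nodes. For $h/2<y<h$ the set $\{f>y\}$ is nonempty and proper. Integrating the cut bound over $y$ gives
\[
\sum_{\{v,w\}\cap S\ne\emptyset}\mu_{vw}|f(v)-f(w)|\ge\kappa h/2 .
\]
The rates in this sum total at most $|S|$. By the Cauchy--Schwarz inequality and $\|f\|_2^2\le2h$,
\[
\frac{d}{dt}\|f\|_2^2=-2\sum_{\{v,w\}}\mu_{vw}(f(v)-f(w))^2\le-\frac{\kappa^2h^3}{8}\le-\frac{\kappa^2}{64}\|f\|_2^6 .
\]
Hence $\|f\|_2^2\le C/\sqrt{t-s}$. Reversing time gives the same bound for the columns of $p_{s,t}$. With $m=(s+t)/2$, the quantity $p_{s,t}(u,v)-1/n$ is the inner product of $p_{s,m}(u,\cdot)-1/n$ and $p_{m,t}(\cdot,v)-1/n$, and the lemma follows.
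\end{proof}

In particular,
\begin{equation}\label{eq:mixed}
\frac1{2n}\le p_{s,t}(u,v)\le\frac2n\qquad\text{if }t-s\ge Cn^2 .
\end{equation}

\subsection{Parameters}
Fix a positive multiple $N$ of $3$ with $62/N\le\varepsilon$, and define the constants
\[
k=\tfrac43N+54,\quad j_f=N+3,\quad j_s=2N+33,\quad B=k+j_s+6,\quad R=N(2B+5).
\]
The following quantities depend on $n$ and appear only in the analysis:
\[
r=n^{1/N},\qquad L=r^6,\qquad W=r^{N+1},\qquad T=r^{k+8}=n^{4/3+62/N}.
\]
By Lemma~\ref{lem:heat}, there is a number $q=O(r^{-3})$ such that
\begin{equation}\label{eq:q}
p_{s,t}(u,v)\le q\qquad\text{if }t-s\ge L .
\end{equation}

\section{Rare Signals over Time-Varying Networks}\label{sec:signals}
In this section we build finite-state components that emit signals rarely after time $T$, and reliably until time $2T$.

\begin{definition}
In a \emph{layer}, node $u$ holds $\eta_t(u)\in\{0,\dots,k\}$ particles, and $\eta_0(u)=1$. The layer has $k$ channels. A ring $u\to v$ on the $i$th channel moves one particle from $u$ to $v$ if $\eta_t(u)\ge i$. If $v$ already holds $k$ particles, the arriving particle is discarded.
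\end{definition}

Equivalently, the particles perform independent walks with rates $\mu$, and one is discarded whenever $k+1$ occupy the same node. We first bound their density from above.

\begin{lemma}\label{lem:upper}
Fix $m\ge1$, and start a layer in any configuration at time $t_0$. If $t_1\ge t_0+T$ and $t_{i+1}\ge t_i+L$ for $1\le i<m$, then for all nodes $u_1,\dots,u_m$,
\[
\PP\big(\eta_{t_i}(u_i)\ge1\text{ for }i=1,\dots,m\big)=O(r^{-m}).
\]
\end{lemma}
\begin{proof}
Fix $u$ and $t\ge t_0+T$. For $t-T\le s\le t-L$, put
\[
g_s(v)=p_{s,t}(v,u),\qquad M_s=\sum_v g_s(v)\eta_s(v).
\]
Then $\Sigma g_s=1$, $0\le g_s\le q$ and $0\le M_s\le k$. Given the history up to time $t-L$, the probability that $\eta_t(u)\ge1$ is at most $M_{t-L}$. We show that
\begin{equation}\label{eq:small}
\PP(M_{t-L}>2/r)\le Ce^{-cr}.
\end{equation}
The lemma then follows by conditioning successively at the times $t_m-L,\dots,t_1-L$.

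We begin with the fluctuations of $M$. Since $g$ solves the backward equation of the walk, $M_s=M_{t-T}+X_s-D_s$. Here $D$ is the nondecreasing total weight of the discarded particles, and $X$ is a martingale starting at $0$ with jumps of size at most $q$. Its predictable quadratic variation is at most
\[
k\int_{t-T}^{t-L}\sum_{v,w}\mu_{vw}(s)\big(g_s(v)-g_s(w)\big)^2ds
=k\big(\|g_{t-L}\|_2^2-\|g_{t-T}\|_2^2\big)\le kq .
\]
A martingale starting at $0$, with jumps at most $b$ and predictable quadratic variation at most $\gamma$, satisfies $\PP(\sup|X|\ge a)\le2\exp(-a^2/(2ab+2\gamma))$; see \cite{vdG}. Thus $\sup|X|\le1/(2r)$ except with probability $2e^{-cr}$. On this event, once $M$ is at most $1/r$ it never exceeds $2/r$.

It remains to show that $M$ falls to $1/r$. Condition on the history up to a time $s\le t-2L$. Let $\xi(v)$ be the number of particles that would be at $v$ at time $s+L$ if none were discarded after $s$. This is a sum of independent Bernoulli variables, each of mean at most $q$. Its mean $w(v)$ is at most $k$, and $\sum_vg_{s+L}(v)w(v)=M_s$.

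We can greedily form $k+1$ disjoint groups of these variables, each of total mean at least $w(v)/(k+1)-q$. A group of total mean at least $a\in[0,1]$ has a nonzero sum with probability at least $1-e^{-a}\ge a/2$. Hence
\[
\PP(\xi(v)>k)\ge F(w(v)),\qquad F(y)=2^{-(k+1)}\max\Big\{\frac{y}{k+1}-q,\,0\Big\}^{k+1}.
\]
Now $\eta_{s+L}(v)\le\xi(v)-\mathbf 1\{\xi(v)>k\}$, and $F$ is convex. Jensen's inequality shows that the conditional mean of $M_{s+L}$ is at most $M_s-F(M_s)$. If $M_s>1/r$, then $F(M_s)\ge cr^{-k-1}$.

Since $0\le M\le k$, it follows that from any configuration $M$ falls to $1/r$ or below within $Cr^{k+1}$ steps of length $L$ with probability at least $1/2$. There are at least $r^{k+2}-2$ steps available, which allows $cr$ such attempts. This proves \eqref{eq:small}.
\end{proof}

\begin{definition}
A \emph{detector of order $j$} consists of $j$ layers and one further channel, whose rings $u\to v$ are called \emph{readings at $u$}. A reading at $u$ produces a \emph{signal at $u$} if $u$ holds a particle in each of the $j$ layers. A \emph{source of order $j$} consists of $R$ detectors of order $j$ and emits all their signals.
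\end{definition}

All layers and detectors use separate channels, so different sources are independent. The readings of one detector at one node have rate between $\kappa$ and $1$.

\begin{proposition}\label{prop:signals}
Consider a source of order $j\le2k$, a set $U\subseteq V$ and a time interval $I$.
\begin{enumerate}
\item[(a)] Start the layers in any configuration at time $t_0$. Suppose that $I\subseteq[t_0+T,\infty)$ and $|U||I|\le r^{j-1}$. For each fixed $m\ge1$, the probability that $U\times I$ contains $m$ signals at times pairwise at least $L$ apart is $O(r^{-m})$.
\item[(b)] Start the layers in their initial configuration at time $0$. Suppose that $I\subseteq[0,2T]$, $|I|\ge r^7$ and $|U||I|\ge r^{j+27}$. The probability that $U\times I$ contains no signal is $O(r^{-R})$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The expected number of $m$-tuples of distinct readings in $U\times I$ is at most $(R|U||I|)^m$. By Lemma~\ref{lem:upper} and independence, a tuple with the stated spacing consists of signals with probability $O(r^{-jm})$. The product is $O(r^{-m})$.

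(b) It suffices to show that one detector fails with probability $O(1/r)$. Realize each layer by $n$ independent trajectories, one from each node, which continue after their particles are discarded. Call each particle \emph{protected} independently with probability $\sigma=r^{-1-10/k}$. When $k+1$ particles meet, discard an unprotected one if there is one. This does not change the law of the layer. Note that $\sigma\ge r^{-2}$ and $\sigma^j\ge r^{-j-20}$.

Let $\xi^i_s(u)$ count the protected trajectories of layer $i$ at $u$ at time $s$, including those of discarded particles. Double stochasticity gives
\begin{equation}\label{eq:moments}
\EE\,\xi^i_s(u)=\sigma,\qquad
\EE\,\xi^i_s(u)\xi^i_{s'}(v)\le\sigma^2+\sigma p_{s,s'}(u,v)\quad(s\le s').
\end{equation}
Let $Z$ be the sum of $\prod_{i=1}^j\xi^i_s(u)$ over all readings $(u,s)\in U\times I$. Its mean satisfies $\zeta\ge\kappa|U||I|\sigma^j\ge\kappa r^7$.

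We bound $\EE Z^2$ using \eqref{eq:moments}. A reading paired with itself contributes $O(\zeta)$ in total. By \eqref{eq:q}, pairs of readings at least $L$ apart contribute at most $(1+q/\sigma)^j\zeta^2=(1+O(1/r))\zeta^2$. For the other pairs, use
\[
(\sigma^2+\sigma p)^j\le2^j(\sigma^{2j}+\sigma^jp)
\qquad\text{and}\qquad\sum_vp_{s,s'}(u,v)=1 .
\]
Their contribution is $O(\zeta^2L/|I|+\zeta L)=O(\zeta^2/r)$. By Chebyshev's inequality, $Z\ge\zeta/2$ with probability $1-O(1/r)$.

Next we account for discards. A protected particle can be discarded only when a jump brings it together with $k$ other protected trajectories. Condition on its trajectory up to time $s$, and suppose that this has $J$ jumps. At each of these jumps, the expected number of $k$-sets of other protected trajectories at its destination is at most $\sigma^k$. Other protected trajectories jump to its position, with $k-1$ further ones present, at mean rate at most $\sigma^k$. So it has been discarded with probability at most $(J+s)\sigma^k$.

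Summed over the $n$ trajectories, the probability of being at $u$ at time $s$ is $1$, and the expectation of $J$ on that event is
\[
\int_0^s\sum_{v,w}\mu_{vw}(y)\,p_{y,s}(w,u)\,dy\le s .
\]
The expected number of discarded particles counted by $\xi^i_s(u)$ is therefore at most $2s\sigma^{k+1}\le4\sigma/r^2$. Hence the $j$-tuples counted by $Z$ that contain a discarded particle have expected number $O(\zeta/r^2)$. By Markov's inequality there are fewer than $\zeta/2$ of them with probability $1-O(1/r^2)$. Any remaining tuple yields a signal.
\end{proof}

\section{Rounds over Time-Varying Networks}\label{sec:rounds}
We now use the signals to organize rounds in which every node hears from all the others.

\subsection{Phase dynamics}
Node $u$ has a phase $\phi_u\in\{0,\dots,4R\}$, initially $0$. It is \emph{ready} in phase $0$, \emph{active} in phases $1,\dots,3R$, and \emph{spent} in phases $3R+1,\dots,4R$. There is one source for each phase. Sources $0,\dots,3R$ are \emph{slow} and have order $j_s$. The other $R$ sources are \emph{fast} and have order $j_f$. Phases change by two rules.
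\begin{itemize}
\item A signal of source $i$ at a node in phase $i$ moves that node to phase $i+1$ modulo $4R+1$.
\item At a ring $u\to v$ on the \emph{spreading channel}, if $\phi_v<\phi_u$ and at least one of $u,v$ is active, then $\phi_v$ becomes $\min\{\phi_u,3R+1\}$. We call this a \emph{spreading move}.
\end{itemize}
A spent node thus becomes ready only through signals at that node itself. This prevents waves of phases from circulating indefinitely.

A node is \emph{talking} while its phase lies in $\{R+1,\dots,2R\}$. Each node has an \emph{inbox}, a subset of a finite alphabet, which is empty when the node is not talking. On starting to talk, the node places a set of symbols, its \emph{message}, in the inbox. A ring $u\to v$ on the \emph{inbox channel} between talking nodes adds the inbox of $u$ to that of $v$. When a talking node moves to a phase in $\{2R+1,\dots,3R\}$, it \emph{commits}: just before its inbox is emptied, it executes one step of the program of Section~\ref{sec:main}. The program has no effect on layers or phases.

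\begin{definition}
A \emph{proper round} is a time interval with the following properties. No node is talking at either end, and in between each node starts talking once and commits once. All nodes talk throughout some subinterval of length $2W$. Every symbol in any inbox at the start of that subinterval reaches every node before that node commits.
\end{definition}

\subsection{Recovery from an arbitrary state}
Call a configuration \emph{idle} if no node is active, and \emph{calm} if it is idle or all nodes have the same active phase. Call it \emph{low} if all nodes have the same phase in $\{1,\dots,R\}$.

\begin{definition}
A time interval is \emph{safe} if the following hold for its subintervals.
\begin{enumerate}
\item[(S1)] In each subinterval of length $3W$, fewer than $R$ different slow sources emit a signal.
\item[(S2)] In each subinterval of length $3W$, no node receives signals from all $R$ fast sources.
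\item[(S3)] Each subinterval of length $W$ contains a calm moment.
\item[(S4)] In each subinterval of length $W$, the rings of the inbox channel contain a path, increasing in time, from every node to every other node.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:safe}
From any configuration at time $t_0$, the interval $[t_0+T,\,t_0+n^{B+1}]$ is safe with probability $1-O(n^{-B-2})$.
\end{lemma}
\begin{proof}
Consider an interval of length $6W$. We have $6nW\le r^{j_s-1}$ and $6W\le r^{j_f-1}$. By Proposition~\ref{prop:signals}(a) with $m=1$, a given slow source emits in it with probability $O(1/r)$. The same bound holds for a given fast source at a given node. By independence, $R$ of these sources do so with probability $O(r^{-R})=O(n^{-2B-5})$. A union bound over the nodes and a grid of overlapping intervals gives (S1) and (S2).

Under (S2), each node passes from spent to ready at most once in time $W$. At all other times $\min\{\phi_u,3R+1\}$ is nondecreasing, and a spreading move increases it. So at most $2(3R+1)n$ spreading moves occur in time $W$.

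In a configuration that is not calm, the nodes in some active phase form a nonempty proper set. Every edge leaving this set permits a spreading move in one direction, so such moves occur at rate at least $\kappa$. Since $W=rn$, the probability that a given interval of length $W/2$ has no calm moment and at most $2(3R+1)n$ spreading moves is negligible. A union bound gives (S3).

Finally, the set reached from a node along the inbox channel grows at rate at least $\kappa$ until it equals $V$. This takes more than time $W/2$ with negligible probability, which gives (S4).
\end{proof}

For progress we need two more conditions, with parameters $W\le\theta_f\le\theta_s$.
\begin{enumerate}
\item[(P1)] In each subinterval of length $\theta_f$, every fast source emits at every node.
\item[(P2)] In each subinterval of length $\theta_s$, every slow source emits somewhere, and there is a gap of length $W+R\theta_f$ without signals of source $0$.
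\end{enumerate}

\begin{lemma}\label{lem:rounds}
After the first idle or low moment of a safe interval, nodes talk and commit only in proper rounds, the last of which may be unfinished. As long as \textup{(P1)} and \textup{(P2)} also hold, that moment comes within time $O(\theta_s)$, and thereafter a proper round is completed at least once in every $O(\theta_s)$ time units.
\end{lemma}
\begin{proof}
Start from a low moment. Let $s_1<s_2<s_3$ be the first later times at which a node reaches phase $R+1$, $2R+1$ and $3R+1$, respectively. Until $s_3$, all nodes are active and no phase decreases. The maximum phase rises from $i$ only through a signal of source $i$. So (S1) gives $s_2-s_1>3W$ and $s_3-s_2>3W$.

By (S3), all nodes are talking from $s_1+W$ until $s_2$, and all have committed by $s_2+W$. With (S4), this is a proper round. By (S2), no node becomes ready during $[s_3,s_3+W]$. A calm moment in that interval therefore has a spent node, and is idle.

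An idle period can end only with a signal of source $0$. The next calm moment comes within time $W$, and by (S1) all active phases stay below $R$ until then. So no node talks, and that calm moment is idle or low. This proves the first assertion.

Now assume (P1) and (P2). While all nodes are active, the maximum phase rises at least once in every $W+\theta_s$ time units. Thus a calm moment that is not idle is followed by an idle one within time $O(\theta_s)$.

After an idle moment, take the next gap provided by (P2), and a calm moment in its first $W$ time units. Unless a low moment has occurred by then, this moment is idle. No node becomes active in the rest of the gap, so by (P1) all nodes become ready. Source $0$ emits again within time $\theta_s$. No node becomes spent before the following calm moment, which is therefore low. Hence every idle moment is followed by a low one within time $O(\theta_s)$.
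\end{proof}

\begin{lemma}\label{lem:live}
From the initial configuration, \textup{(P1)} and \textup{(P2)} hold on $[T,2T]$ with $\theta_f=2r^{N+30}$ and $\theta_s=2r^{N+60}$, with probability $1-O(n^{-B-2})$.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:signals}(b) to the fast sources with $|U|=1$ and $|I|=r^{N+30}$, and to the slow sources with $U=V$ and $|I|=r^{N+60}$.

For the gaps, apply part (a) to source $0$ with $U=V$, $|I|=r^{N+32}$ and $m=R$. Except with probability $O(r^{-R})$, its signals in $I$ are covered by fewer than $R$ intervals of length $2L$. This leaves a gap of length at least $|I|/R-2L\ge W+R\theta_f$. A union bound over nodes and grid intervals completes the proof.
\end{proof}

\section{Convergence Time over Dynamic Networks}\label{sec:main}

\subsection{The program}
Each node stores its input $x_u(0)$, its estimate $x_u$, a fixed number of bounded registers, and a copy of a finite \emph{control state}. The control state records the position in the program and the shared variables. A message contains the node's control state, its estimate, and the outcomes of any tests on its registers.

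A committing node that sees two different control states returns to the start of the program. Otherwise it executes the current step. In both cases the new control state depends only on the union of the messages received. After one proper round, all control states therefore agree. In a fixed number of proper rounds, the nodes can then update their registers using private coins, and test whether a set of nodes defined by the registers is empty.

Working arrays have entries in $\{0,\dots,K+1\}$. Assignments out of range are truncated; this never happens in a correctly initialized call that runs without error.

\medskip\noindent\textbf{Timed loops.}
The length of a \emph{timed loop} is set by doing the following $R$ times in succession. All nodes join a set. In each iteration of the loop, every member leaves with probability $1/2$, until the set is empty. These coins are used for nothing else.

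\medskip\noindent\textbf{Pick}$(A)$, for a nonempty set $A$.
Run a timed loop. In each iteration the members of $A$ toss fair coins. If some member has heads, those with tails leave $A$. Return $A$.

\medskip\noindent\textbf{Halve}$(a)$.
Each node takes a \emph{token} if $a_u$ is odd, and replaces $a_u$ by $\lfloor a_u/2\rfloor$. Then repeat the following steps.
\begin{enumerate}
\item Perform one \emph{mixing round}. In this round, a ring $u\to v$ on the \emph{mixing channel} acts if both nodes are talking and $u$ has a token. If $v$ has none, the token moves to $v$, and $a_u,a_v$ are exchanged. If $v$ has one, both tokens vanish and $a_v$ increases by $1$.
\item If there is no token, return $0$. Otherwise Pick a token and delete it.
\item If there is no token, return $1$. Otherwise Pick a token, delete it, and add $1$ to $a$ at its node.
\end{enumerate}
A token always accompanies an entry that has not been incremented, so no entry overflows. If each Pick returns a single node, a full iteration preserves $2\Sigma a$ plus the number of tokens. The call then returns the parity of the original sum and leaves an array with half that sum, rounded down.

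\medskip\noindent\textbf{Compare}$(a,b)$.
Apply Halve repeatedly to copies of both arrays until both copies are zero. This produces the binary digits of $\Sigma a$ and $\Sigma b$, least significant first. The last pair of unequal digits, if there is one, shows which sum is larger.

\medskip\noindent\textbf{Main loop.}
Test whether $x\in\C$, using the estimates in the inbox and Compare$(x,x(0))$. If so, repeat the test. Otherwise perform the following steps and then return to the test.
\begin{enumerate}
\item Using Compare on constant arrays, find the largest $y\in\{0,\dots,K\}$ with $ny\le\Sigma x(0)$. Set $z_u=y$ for all $u$, and $A=V$.
\item Run a timed loop. In each iteration, choose $A'\subseteq A$ by fair coins. If $\Sigma(z+\mathbf 1_{A'})\le\Sigma x(0)$, add $\mathbf 1_{A'}$ to $z$ and remove $A'$ from $A$. Otherwise replace $A$ by $A'$.
\item In a single round, set $x_u=z_u$ at every node.
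\end{enumerate}
Step 2 keeps $z$ in $\{y,y+1\}^V$ and maintains $\Sigma z\le\Sigma x(0)<\Sigma z+|A|$. If it ends with $|A|\le1$, then $z\in\C$.

\medskip\noindent\textbf{The ledger.}
Over infinite time, rounds and subroutines will occasionally fail. To make late failures harmless, each node keeps a number $\ell_u\in\{0,\dots,K+1\}$, initially $x_u(0)$. At a ring $u\to v$ on the \emph{ledger channel}, one unit moves from $\ell_u$ to $\ell_v$ if $\ell_u>x_u$ and $\ell_v\le x_v$. Thus $\Sigma\ell=\Sigma x(0)$ at all times.

Whenever a talking node has $\ell_u\ne x_u$, it adds an \emph{alarm} symbol to its inbox. The alarm is used only in Step 3 of the main loop: a node makes the assignment there only if its inbox contains an alarm or two estimates differing by at least $2$. If $x\notin\C$ at the start of a proper round, this condition holds at every commit of the round.

\subsection{Preliminary results}

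\begin{lemma}\label{lem:program}
Condition on all channels other than the mixing and ledger channels. Suppose that after some moment the nodes talk and commit only in proper rounds, and consider at most $n^{B+1}$ of these. Whatever the registers and control states at that moment, the following holds with probability $1-O(n^{-B-2})$. After $O(n^{1/3}\log^7n)$ rounds we have $x\in\C$, and $x$ does not change in the remaining rounds.
\end{lemma}
\begin{proof}
Except with negligible probability, a timed loop has between $\frac R2\log_2n$ and $R\log^2n$ iterations. The upper bound also holds if the loop is entered midway with arbitrary registers. In Pick, and in Step 2 of the main loop, two nodes can both remain in $A$ only if all their coins agree. So a loop run from its beginning ends with $|A|>1$ with probability $O(n^{2-R/2})$. Also, Pick never empties $A$. Since $R/2\ge3B+7$, we may assume that no such failure occurs in the rounds considered.

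We next bound the duration of Halve, starting from any set of tokens. Consider a stretch of $\lceil n^{1/3}\rceil$ iterations, and sample the lengths of its timed loops in advance. Together with our conditioning, this determines when each pair of nodes may mix, as long as the call continues. The \emph{enabled} rings of the mixing channel are then Poisson processes with deterministic symmetric rates. All pairs are enabled for a total time $D\ge n^{1/3}W$.

We use the classical duality between coalescing walks and the voter model \cite{L}. Start one walker at each node, and let every walker follow all enabled rings out of its position. Each surviving token follows one of these walkers. Fix a node $w$. Let $S$ be the set of nodes from which a walker would be at $w$ at the end of the stretch, viewed backward in time from $S=\{w\}$.

A ring $u\to v$ gives $u$ the membership status of $v$. By symmetry of the rates, $|S|$ moves up and down by one at equal rates. It is therefore a time-changed simple random walk, started at $1$ and absorbed at $0$ and $n$. Until absorption, it jumps at rate at least $2\kappa$ whenever all pairs are enabled.

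Such a walk reaches $n$ before $0$ with probability $1/n$, and avoids $0$ for $\kappa D$ steps with probability $O(D^{-1/2})$. The probability that it is unabsorbed after time $D$ with fewer than $\kappa D$ steps is negligible. So $w$ ends up occupied with probability at most $1/n+O(D^{-1/2})$. The expected number of surviving tokens is at most
\[
1+O(n/\sqrt D)=o(n^{1/3}).
\]
Each stretch thus leaves at most $n^{1/3}$ tokens with conditional probability at least $1/2$. Except with negligible probability, this happens within $\log^2n$ stretches. The number of tokens never increases, and each further full iteration deletes at least two. Hence Halve takes $O(n^{1/3}\log^4n)$ rounds.

Compare makes $O(\log n)$ calls to Halve, and one pass through the main loop makes $O(\log^2n)$ calls to Compare. A pass therefore takes $O(n^{1/3}\log^7n)$ rounds. The same bound applies to the pass in progress when the control states first agree. Its unfinished calls may give wrong answers, but the bounds on their lengths hold for arbitrary registers, and all new calls are correctly initialized.

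The next pass is correct from its beginning. It either finds $x\in\C$, or computes $z\in\C$ and assigns it to $x$. In the second case $x\notin\C$ until the assignment, so every node carries it out. All later passes find $x\in\C$ and make no assignment.
\end{proof}

\begin{definition}
A configuration is \emph{locked} if $x\in\C$, $\ell=x$, no inbox contains an alarm, and every estimate in an inbox is an entry of $x$.
\end{definition}

In a locked configuration no ledger unit can move, no alarm can arise, and no node may change its estimate. It therefore stays locked under all transitions.

\begin{lemma}\label{lem:lock}
Start from any reachable configuration at any time.
\begin{enumerate}
\item[(a)] For every $n\ge2$ and every sequence of connected graphs, the expected time until the configuration is locked is bounded by a finite function of $n,K,\varepsilon$.
\item[(b)] For large $n$ and an $\alpha$-connected sequence, it is locked within time $n^B$ with probability at least $1/2$.
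\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a connected graph. Every layer contains a particle, so a suitable finite sequence of rings produces any chosen signal at any chosen node. We can therefore reach an idle configuration and then drive the nodes through any number of rounds, flooding the inboxes before each set of commits. We can also choose the coins so that every new timed loop in Pick or the main loop ends with $|A|\le1$. Halve terminates even without mixing. This leads to $x\in\C$.

Ledger units can then be moved from nodes with $\ell_u>x_u$ to nodes with $\ell_u<x_u$ until $\ell=x$. Finishing the round empties the inboxes and locks the configuration. There are finitely many graphs and configurations for a given $n$. So in each interval between consecutive integer times, such a sequence occurs with probability bounded away from zero.

(b) Measure time from the starting moment. Each layer has between $k$ and $n$ particles. If it has more than $k$, then by \eqref{eq:mixed} the trajectories of $k+1$ given particles coincide after time $Cn^2$ with probability at least $cn^{-k}$. In that case a discard has occurred. Hence all layers reach exactly $k$ particles in expected time $O(n^{k+3})$, and by time $n^{k+4}$ with probability $1-o(1)$.

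From then on nothing is discarded. Given the state $n^3$ time units earlier, \eqref{eq:mixed} shows that a layer occupies a given node with probability between $1/(2n)$ and $2k/n$. Conditionally, a source of order $j$ then emits at that node in a given unit interval with probability between $cn^{-j}$ and $Cn^{-j}$.

Put $\theta_f=n^{j_f+4}$ and $\theta_s=n^{j_s+4}$. Trials spaced $n^3$ apart show that the signals required by (P1) and (P2) occur except with negligible probability. An interval of length $W+R\theta_f$ contains a signal of source $0$ with conditional probability $O(n^{j_f+5-j_s})\le1/2$. An interval of length $\theta_s/2$ holds at least $n$ such intervals spaced $n^3$ apart, so the required gaps exist as well.

Together with Lemma~\ref{lem:safe}, this shows that with probability $1-o(1)$ the interval $[2n^{k+4},n^B]$ is safe and satisfies (P1) and (P2). By Lemmas~\ref{lem:rounds} and~\ref{lem:program}, with probability $1-o(1)$ the array $x$ is constant and in $\C$ from time $2n^{k+4}+n\theta_s$ until time $n^B$.

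While $x$ is constant and in $\C$, the total deficit $\sum_u\max\{x_u-\ell_u,0\}$ cannot increase. It is at most $Kn$, and it vanishes only if $\ell=x$. If it is positive, start a walker at a node with $\ell_u>x_u$ and let it follow the ledger channel. Until the total deficit decreases, the walker's node always has $\ell_u>x_u$. By \eqref{eq:mixed}, after time $Cn^2$ the walker is at a given initially deficient node with probability at least $1/(2n)$. So $\ell=x$ after expected time $O(n^4)$. At the end of the next proper round the inboxes are empty, and the configuration is locked. With probability $1-o(1)$, all of this takes less than $n^B$.
\end{proof}

\subsection{Convergence rate}
We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $K\ge1$ and $\varepsilon>0$ there is a finite-state protocol, depending only on $K$ and $\varepsilon$, with the following properties for all $n\ge2$ and all inputs in $\{0,\dots,K\}$. On every sequence of connected graphs fixed in advance, with edges activated at Metropolis rates, its convergence time $\tau$ is finite with probability one. If the sequence is $\alpha$-connected, then
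\[
\EE\,\tau\le C(K,\varepsilon,\alpha)\,n^{4/3+\varepsilon}.
\]
In particular, this bound holds with $\alpha=1/\Delta$ on connected time-varying networks of maximum degree at most $\Delta$.
\end{theorem}
\begin{proof}
The numbers of layers, channels, phases, symbols and register values depend only on $K$ and $\varepsilon$, so the protocol is finite-state. Let $\tau^*$ be the first time at which the configuration is locked. Then $\tau\le\tau^*$. Lemma~\ref{lem:lock}(a) gives convergence with probability one. It also lets us absorb any bounded range of $n$ into the constant, so assume that $n$ is large.

By Lemmas~\ref{lem:safe} and~\ref{lem:live}, with probability $1-O(n^{-B-2})$ the interval $[T,n^{B+1}]$ is safe, and (P1) and (P2) hold on $[T,2T]$ with $\theta_s=2r^{N+60}$. This event does not involve the mixing channel, the ledger channel or the program's coins. By Lemma~\ref{lem:rounds}, the rounds required by Lemma~\ref{lem:program} are then completed by time
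\[
T+O(\theta_s\,n^{1/3}\log^7n)=T+O(r^{4N/3+60}\log^7n)\le2T .
\]
Let $E$ be the event that $x(t)\in\C$ throughout $[2T,n^{B+1}]$. Lemma~\ref{lem:program} gives $\PP(E^c)=O(n^{-B-2})$.

If $E$ occurs and $\tau^*\le n^{B+1}$, then $\tau\le2T$. Therefore
\[
\EE\,\tau\le2T+n^{B+1}\PP(E^c)+\EE\big[\tau^*\,\mathbf 1\{\tau^*>n^{B+1}\}\big].
\]
The second term is $O(1/n)$. Lemma~\ref{lem:lock}(b) gives $\PP(\tau^*>in^B)\le2^{-i}$ for every integer $i\ge1$, so the third term tends to zero. Since $T\le n^{4/3+\varepsilon}$, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Anonymous finite-state nodes can reach quantized consensus in expected time $O(n^{4/3+\varepsilon})$ on connected time-varying networks of bounded degree that are fixed in advance. On these networks, quadratic convergence time is therefore not forced by bounded memory or by ignorance of the network size.

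Two questions remain open. The first is the optimal exponent. Information needs time $\Omega(n)$ to cross a path, and we have no stronger lower bound. The second is whether the cut condition can be removed. On a star, Metropolis rates let each leaf interact only once in about $n$ time units, so the density of a layer no longer measures elapsed time. We do not know whether a finite-state protocol can improve polynomially on the bound of \cite{BEO} for all sequences of connected graphs.

\end{document}
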